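# Identical Hessians at Spurious and Global Minima of Shallow ReLU Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the squared loss of a two-layer ReLU network with $k$ neurons, on Gaussian inputs labelled by a target network of the same width. For orthogonal targets, Arjevani and Field found spurious minima of loss $\Theta(1)$ whose Hessian spectrum is within $O(k^{-1/2})$ of the spectrum at the global minimum. We determine how far this resemblance can go for general targets. We construct targets and non-degenerate spurious minima, with all neurons of norm $\Theta(1)$, such that (a) the two Hessians are *the same matrix* up to a permutation of the input coordinates, (b) the loss exceeds $k^{2-\varepsilon}$, and (c) every neuron is almost orthogonal to every target neuron. Changing the norms of the target neurons by $o(1)$ makes the same point flatter than the global minimum, or so sharp that all but $k$ eigenvalues exceed $k^{1-\varepsilon}$. Both exponents are optimal, and the agreement cannot be extended to third order. The construction combines secret sharing with mutually unbiased bases.

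## 1 Introduction

The Hessian is a standard tool for judging a minimum of a neural network loss. Its spectrum is usually observed to consist of a bulk of small eigenvalues and a few large outliers [16], and small curvature has long been proposed as a sign of good generalization [10]. Both ideas can be tested rigorously in student-teacher models, where the Hessian of the population loss has a closed form.

Let $M(k,d)$ be the space of $k\times d$ matrices and let $\phi(z)=\max\{0,z\}$. For $W\in M(k,d)$ with rows $w_p$, put $f_W(\xi)=\sum_p\phi(\langle w_p,\xi\rangle)$. A target $V\in M(k,d)$ defines the loss

$$
\mathcal L_V(W)=\tfrac12\,\mathbb E_{\xi\sim\mathcal N(0,I_d)}\big[(f_W(\xi)-f_V(\xi))^2\big].
$$

The point $W=V$ is a global minimum. A local minimum of positive loss is called *spurious*.

For orthogonal $V$, Arjevani and Field [1] computed the Hessian spectrum at several families of spurious minima. They found that all but $O(d)$ eigenvalues stay bounded as $k$ grows. They also found that at their type A minima, whose loss tends to $\frac12-\frac1\pi$, the whole spectrum is within $O(k^{-1/2})$ of the spectrum at $V$. They concluded that curvature does not separate spurious from global minima.

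That example leaves two things open. First, the two spectra are different: the bulk eigenvalues are shifted by about $1/(\pi\sqrt k)$, so an accurate measurement does separate the minima. Second, type A minima are good fits. They recover every target neuron up to sign and a vanishing error, and their loss is bounded while $\mathbb Ef_V^2$ has order $k^2$. One might therefore hope that exact knowledge of the Hessian detects spurious minima, or at least those of large loss. We show that it does not.

Section 2 states the results and compares them with earlier work. Sections 3 and 4 describe the construction. The proofs are in the appendix.

## 2 Main results and related work

Call a matrix *regular* if its rows are non-zero and no two of them span the same line. The loss is $C^2$ near every regular point. We view its Hessian as a $k\times k$ array of $d\times d$ blocks.

**Theorem 1 (Informal).** *A spurious minimum can miss every target neuron, have loss $k^{2-o(1)}$, and have exactly the Hessian spectrum of the global minimum $V$. Third-order information always tells such a point from $V$.*

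In the precise statement, a parameter $\beta$ moves the curvature at one fixed point $W$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are infinitely many $k$ such that, for every $d\ge k^\varepsilon$, there exist*

- *a regular $W\in M(k,d)$ with unit rows,*
- *regular targets $V_\beta\in M(k,d)$, one for each real $\beta$ with $|\beta|\le k^{1-\varepsilon}$,*
- *a matrix $\Pi=I_k\otimes Q$, where $Q$ is a $d\times d$ permutation matrix,*
- *a positive definite matrix $H$, and a symmetric matrix $M$ with $k$ zero eigenvalues and $k(d-1)$ eigenvalues in $[\frac12,1]$,*

*for which the following statements hold for every such $\beta$.*

1. *$W$ is a critical point of $\mathcal L_{V_\beta}$, and*
$$
\nabla^2\mathcal L_{V_\beta}(W)=H+\beta M,\qquad \nabla^2\mathcal L_{V_\beta}(V_\beta)=\Pi H\Pi^\top .
$$
2. *$\mathcal L_{V_\beta}(W)>k^{2-\varepsilon}$.*
3. *The angle $\theta$ between any row of $W$ and any row of $V_\beta$ satisfies $|\cos\theta|\le\varepsilon$.*
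4. *The directions of the rows of $V_\beta$ do not depend on $\beta$. Their norms lie in $[\frac15,7]$ and differ from those of $V_0$ by $o(1)$ as $k\to\infty$.*

*Moreover, $H=\nabla^2\mathcal L_W(W)$.*

Thus $W$ is a non-degenerate spurious minimum whenever $\beta>-\lambda_{\min}(H)$. For $\beta=0$ it is exactly isospectral with the global minimum $V_0$. The regime $d\ge k$ of [1] is included. The targets have low rank, but full rank costs an arbitrarily small error.

**Corollary 3.** *For each $k$ in Theorem 2 and every $\delta>0$, there is an invertible $k\times k$ target $V$ with a non-degenerate spurious minimum of loss greater than $k^{2-\varepsilon}$ whose ordered Hessian eigenvalues are within $\delta$ of those at $V$.*

The next theorem gives the limits of such examples.

**Theorem 4.** *Let $k,d\ge2$, let $V$ be regular, and let $W$ be a regular critical point of $\mathcal L_V$.*

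1. *If all rows of $V$ and $W$ have norms in $[1/C,C]$, then $\mathcal L_V(W)\le C^2k^2/4$ and $\|\nabla^2\mathcal L_V(W)\|\le2C^2k$.*
2. *If $\mathcal L_V(W+\Delta)-\mathcal L_V(W)=\mathcal L_V(V+\Lambda\Delta)+o(\|\Delta\|^3)$ for some invertible linear map $\Lambda$ of $M(k,d)$, then every row of $W$ is a multiple of a row of $V$.*
3. *If $\mathcal L_V(W+\Delta)-\mathcal L_V(W)=\mathcal L_W(W+\Delta)+o(\|\Delta\|^3)$, then $\mathcal L_V(W)=0$.*
4. *If $V$ has orthonormal rows, and the Hessians at $W$ and $V$ are conjugate by a permutation of the neurons and an orthogonal map of the inputs, then $\mathcal L_V(W)=0$.*

By part 1, the exponents $2$ and $1$ in Theorem 2 cannot be raised. For $\beta=0$, our example satisfies the identities in parts 2 and 3 with $O(\|\Delta\|^3)$ in place of $o(\|\Delta\|^3)$, so its order of contact is the best possible. By part 4, the example could not have used an orthonormal target.

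**The flat minima conjecture.** The closest earlier results are the comparison in [1], its version for a trainable second layer [3], and the computation of the terms of order $k^{-1/2}$ in [4]. These give approximate agreement of spectra at bounded loss. Further families of minima are described in [2, 11, 14]. We know of no earlier non-degenerate spurious minimum of this loss that is exactly isospectral with a global one.

Theorem 2 also applies to measures of flatness that use eigenvectors or weight norms. The pair $(W,\nabla^2\mathcal L(W))$ is the same whether the target is $V_0$ or $W$ itself. The loss exceeds $k^{2-\varepsilon}$ in the first case and is zero in the second. Hence no function of the weights and the Hessian decides whether a minimum is global. For small negative $\beta$, each ordered eigenvalue at $W$ is at most the corresponding one at $V_\beta$, and the trace and determinant are strictly smaller.

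The mechanism differs from the rescaling argument of Dinh et al. [9], which changes the curvature of a fixed predictor and needs trainable output weights. It also differs from [17, 18], which compare interpolators of a finite sample.

**The skewed spectrum.** Symmetry explains the bulk and the outliers in a growing range of models [1, 3, 5]. Theorem 2 shows that this shape is not shared by all minima of shallow ReLU models. For $\beta=k^{1-\varepsilon}$, at least $kd-k$ of the $kd$ eigenvalues at the minimum $W$ exceed $k^{1-\varepsilon}$, although the mean eigenvalue at $V_\beta$ is $\frac12$.

The part of the Hessian that we control is the one that depends on the residual $f_W-f_V$. Its sign governs whether splitting a neuron creates a saddle, and it has been studied for that purpose in [12, 15, 19]. Here we prescribe its value, at every neuron and in every direction.

**Proof technique.** The Hessian is the sum of a Gram matrix, which depends only on the directions of the neurons, and a block-diagonal residual term. We take the student's directions to be a congruent copy of the target's, so the Gram matrices agree. It remains to make the gradient and the residual term vanish, a system with far more equations than unknowns.

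We label neurons by sharings of a secret, using the additive scheme for general access structures [6, 13]. Each share selects one of several mutually unbiased bases [7]. As in [1], isotropy forces large blocks of the Hessian to be scalar, and here only three equations survive. A configuration of eight points in $\mathbb Z_5^2$ then lets us solve them with *positive* target norms.

## 3 The method: neurons indexed by shared secrets

### 3.1 The Gram matrix and the residual term

Write $\bar w=w/\|w\|$, and let $P_x$ be the orthogonal projection onto $x^\perp$. Put

$$
K(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho,\qquad 
m=\sum_q\|w_q\|\,\delta_{\bar w_q}-\sum_q\|v_q\|\,\delta_{\bar v_q}.
$$

For a unit vector $x$, and with $\rho=\langle x,y\rangle$, define

$$
g(x)=\int\arcsin(\rho)\,P_xy\;dm(y),\qquad 
S(x)=\int\frac{(P_xy)(P_xy)^\top}{\sqrt{1-\rho^2}}\;dm(y).
$$

Throughout, a quotient with denominator $\sqrt{1-\rho^2}$ is taken to be zero when $|\rho|=1$. Note that $\operatorname{tr}S(x)=\int\sqrt{1-\rho^2}\,dm$. Let $\Gamma(W)$ be the matrix with blocks

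$$
\Gamma(W)^{pq}=\mathbb E\big[\mathbf 1_{\langle w_p,\xi\rangle>0}\,\mathbf 1_{\langle w_q,\xi\rangle>0}\;\xi\xi^\top\big].
$$

The following identities restate the formulas of [8, 14].

**Lemma 5.** *If $V$ and $W$ are regular, then $\mathcal L_V$ is $C^2$ near $W$, the matrix $\Gamma(W)$ is positive definite, and*

$$
\mathcal L_V(W)=\frac18\Big\|\int y\,dm\Big\|^2+\frac1{4\pi}\iint K(\langle x,y\rangle)\,dm(x)\,dm(y),\tag{1}
$$

$$
\nabla_{w_p}\mathcal L_V(W)=\frac14\int y\,dm+\frac1{2\pi}\Big(\bar w_p\int K(\langle\bar w_p,y\rangle)\,dm+g(\bar w_p)\Big),\tag{2}
$$

$$
\nabla^2\mathcal L_V(W)=\Gamma(W)+\bigoplus_p\frac{S(\bar w_p)+\operatorname{tr}S(\bar w_p)\,P_{\bar w_p}}{2\pi\|w_p\|}.\tag{3}
$$

*In particular, $\nabla^2\mathcal L_V(V)=\Gamma(V)$.*

### 3.2 Sharing four secrets among $n$ parties

Fix a prime $n>128$ with $n\equiv3\pmod4$. Let $G$ be the group of affine bijections of $\mathbb F_n$ whose slope is a square. Since $-1$ is not a square, $G$ is transitive on points and on unordered pairs.

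Let $\mathcal G_1$ consist of the images of $I_4=\{0,1,3,8\}$ under $G$. Let $\mathcal G_2$ consist of its images under the remaining affine bijections. Define $\mathcal G_3$ and $\mathcal G_4$ in the same way from $I_5=\{0,1,2,3,5\}$. All four families are $G$-invariant.

**Lemma 6.** *The four families are disjoint, and each has $\binom n2$ members. A set of at most five points contains at most one member of their union.*

Let $\mathcal I$ be the set of pairs $(\alpha,I)$ with $\alpha\in\{1,2,3,4\}$ and $I\subset\mathbb F_n$, where either $I\in\mathcal G_\alpha$ or $|I|=6$. A *sharing* of $s\in\mathbb Z_5^4$ is an array $z=(z_{\alpha,I,i})$ over $\mathbb Z_5$, indexed by $(\alpha,I)\in\mathcal I$ and $i\in I$, such that

$$
\sum_{i\in I}z_{\alpha,I,i}=s_\alpha\qquad\text{for all }(\alpha,I)\in\mathcal I.
$$

So the parties in a member of $\mathcal G_\alpha$ can recover $s_\alpha$, and any six parties can recover $s$. Let $Z_s$ be the set of sharings of $s$. It is a coset of the group $Z_0$.

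By transitivity, each $i\in\mathbb F_n$ lies in $I$ for the same number $N$ of pairs $(\alpha,I)\in\mathcal I$. We regard the entries with last index $i$ as one element $z_i$ of $\Sigma=\mathbb Z_5^N$, and put $\eta=5^{-N}$.

**Lemma 7.** *Fix $z\in Z_s$ and let $z'$ be uniform on $Z_t$. For $J\subset\mathbb F_n$, the probability that $z_i'=z_i$ for all $i\in J$ is*

$$
\pi_J(s,t)=\eta^{|J|}\prod_{(\alpha,I)\in\mathcal I,\ I\subset J}5\cdot\mathbf 1_{s_\alpha=t_\alpha}.\tag{4}
$$

*With $\chi_\alpha=5\cdot\mathbf 1_{s_\alpha=t_\alpha}-1$, we have*

$$
\eta^{-r}\sum_{|J|=r}\pi_J(s,t)=\binom nr+\binom n2\cdot
\begin{cases}
0,& r\le3,\\
\chi_1+\chi_2,& r=4,\\
(n-4)(\chi_1+\chi_2)+\chi_3+\chi_4,& r=5.
\end{cases}\tag{5}
$$

*If $|J|\ge6$, then $\pi_J(s,t)=\pi_J(0,0)\,\mathbf 1_{s=t}$.*

### 3.3 From shares to neurons

Two orthonormal bases of $\mathbb R^b$ are *unbiased* if all inner products between them equal $\pm b^{-1/2}$.

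**Lemma 8.** *For infinitely many $b\ge4$ there are pairwise unbiased orthonormal bases $(\mathcal B_\sigma)_{\sigma\in\Sigma}$ of $\mathbb R^b$, and permutation matrices $(Q_\gamma)_{\gamma\in\Sigma}$, such that $Q_\gamma\mathcal B_\sigma=\mathcal B_{\sigma+\gamma}$.*

Fix such a $b$ and put $d_0=nb$. For $s\in\mathbb Z_5^4$, define a set of unit vectors in $\mathbb R^{d_0}$ by

$$
U_s=\Big\{n^{-1/2}(\epsilon_ie_i)_{i\in\mathbb F_n}\ :\ z\in Z_s,\ \ e_i\in\mathcal B_{z_i},\ \ \epsilon_i=\pm1,\ \ \prod_i\epsilon_i=1\Big\}.
$$

**Lemma 9.**

1. *$|U_s|=|Z_0|\,2^{n-1}b^n$, and the vectors in $U_s$ sum to zero.*
2. *The sets $U_s$ are disjoint, and no two vectors in their union span the same line.*
3. *If $x\in U_s$, $y\in U_t$ and $s\ne t$, then $|\langle x,y\rangle|\le5/n+b^{-1/2}$.*
4. *For each $t$ there is a permutation matrix $Q$ such that $QU_s=U_{s+t}$ for all $s$.*

### 3.4 Reduction to three equations

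For $\zeta\in[-1,1]^n$, put $\rho=\frac1n\sum_i\zeta_i$ and

$$
F(\zeta)=(F_0,F_1,F_2)=\left(\sqrt{1-\rho^2},\ \ \rho\arcsin\rho,\ \ \frac{\frac1n\sum_i\zeta_i^2-\rho^2}{\sqrt{1-\rho^2}}\right).
$$

Define two probability measures on $[-1,1]$ by

$$
\mu=\Big(1-\frac1b\Big)\delta_0+\frac{\delta_1+\delta_{-1}}{2b},\qquad \nu=\frac{\delta_{1/\sqrt b}+\delta_{-1/\sqrt b}}2 .
$$

For $0\le r\le n$, put

$$
\Phi_r=\int F\;d\big((\mu-\nu)^{\otimes r}\otimes\nu^{\otimes(n-r)}\big)\in\mathbb R^3 .
$$

**Lemma 10.** *Let $m=\sum_t m_t\,\mathrm{Unif}(U_t)$ with real coefficients $m_t$, and let $x\in U_s$. Put*

$$
(\Psi_0,\Psi_1,\Psi_2)=\sum_tm_t\sum_{J\subset\mathbb F_n}\pi_J(s,t)\,\Phi_{|J|}.
$$

*Then $g(x)=0$ and $\int K(\langle x,y\rangle)\,dm(y)=\Psi_0+\Psi_1$. If $\Psi_0=\lambda(d_0-1)$ and $\Psi_2=\lambda(n-1)$, then $S(x)=\lambda P_x$.*

## 4 The Hessian at the spurious minimum

We now choose which secrets belong to the student and which to the target. In $\mathbb Z_5^2$, let

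$$
X_0=\{(1,0),(3,0),(0,1),(0,2)\},\qquad 
Y_0=X_0-(1,0)=\{(0,0),(2,0),(4,1),(4,2)\}.
$$

These sets are disjoint. Let $\omega_a$ give weight $1-3a$ to $(0,0)$ and weight $a$ to each other point of $Y_0$. Checking the four points $s\in X_0$ gives

$$
\sum_{t\in X_0}\tfrac14(\mathbf 1_{s_1=t_1}+\mathbf 1_{s_2=t_2})=\tfrac34,\qquad
\sum_{t\in Y_0}\omega_a(t)(\mathbf 1_{s_1=t_1}+\mathbf 1_{s_2=t_2})=1-2a.\tag{6}
$$

The two sums agree at $a=\frac18$, where all weights are positive. Their difference can therefore take either sign while the weights stay positive.

Put $X=X_0\times X_0$ and $Y=Y_0\times Y_0=X-(1,0,1,0)$. For $(u_0,a,a')$ near $(0,\frac18,\frac18)$, define

$$
c(t)=\begin{cases}
1/16,& t\in X,\\
-(1-u_0)\,\omega_a(t_1,t_2)\,\omega_{a'}(t_3,t_4),& t\in Y,\\
0,&\text{otherwise.}
\end{cases}
$$

**The construction.** The rows of $W$ are the vectors in $U_s$, $s\in X$. The rows of the target $V$ are the vectors $16|c(t)|\,y$ with $y\in U_t$, $t\in Y$. Both matrices have $k=16|U_0|$ rows, and

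$$
m=k\sum_tc(t)\,\mathrm{Unif}(U_t).
$$

We have $\sum_tc(t)=u_0$. By (6), the following quantities are the same for every $s\in X$:

$$
\begin{aligned}
u_1&:=\sum_tc(t)(\chi_1+\chi_2)=\tfrac{15}4-5(1-u_0)(1-2a)-2u_0,\\
u_2&:=\sum_tc(t)(\chi_3+\chi_4)=\tfrac{15}4-5(1-u_0)(1-2a')-2u_0.
\end{aligned}\tag{7}
$$

These equations can be solved for $a$ and $a'$. We may thus use $u=(u_0,u_1,u_2)$ near $0$ as the free parameter, with $u=0$ corresponding to $a=a'=\frac18$.

By Lemma 7, the vector in Lemma 10 is the same at every row of $W$:

$$
\frac1k(\Psi_0,\Psi_1,\Psi_2)=u_0\mathbf a_0+u_1\mathbf a_1+u_2\mathbf a_2+\mathbf e.\tag{8}
$$

Its coefficients do not depend on $u$ and are given by

$$
\begin{aligned}
\mathbf a_0&=\sum_{r\le5}\binom nr\eta^r\Phi_r, &
\mathbf a_1&=\binom n2\big(\eta^4\Phi_4+(n-4)\eta^5\Phi_5\big),\\
\mathbf a_2&=\binom n2\eta^5\Phi_5, &
\mathbf e&=\frac1{16}\sum_{|J|\ge6}\pi_J(0,0)\,\Phi_{|J|}.
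\end{aligned}
$$

The last ingredient is the behaviour of these vectors as $b$ grows.

**Lemma 11.** *For fixed $n$ and $0\le r\le n$, the limit $\varphi_r=\lim_{b\to\infty}b^r\Phi_r$ exists. We have $\varphi_0=(1,0,0)$, and the first two coordinates of $\varphi_4$ have positive sum. If $n$ is sufficiently large, then $\varphi_0,\varphi_4,\varphi_5$ are linearly independent.*

Hence $\mathbf a_0,\mathbf a_1,\mathbf a_2$ point in independent directions and have sizes of order $1$, $b^{-4}$ and $b^{-5}$, while $\mathbf e=O(b^{-6})$. A small $u$ can therefore cancel $\mathbf e$ exactly. Appendix D carries this out and completes the proof of Theorem 2.

## 5 Conclusion

For general targets, the approximate agreement of spectra found in [1] can be made an identity of matrices, at a minimum of nearly maximal loss exponent that recovers no target neuron. The curvature at that minimum can also be moved over almost its whole possible range by a vanishing change of the target. Third order is the first order at which the loss must reveal the difference.

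The result is an existence theorem. The widths it produces are extremely large and form a sparse sequence. We make no claim about the size of the basins of these minima, or about whether gradient methods reach them. It would be interesting to know the smallest width that admits an exact example, and whether the error $\delta$ in Corollary 3 can be removed.

## References

1. Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. arXiv:2008.01805.
2. Y. Arjevani and M. Field. Symmetry & critical points for a model shallow neural network. arXiv:2003.10576.
3. Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. arXiv:2107.10370.
4. Y. Arjevani. Hidden minima in two-layer ReLU networks. arXiv:2312.16819.
5. Y. Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919.
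6. J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. CRYPTO 1988.
7. A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc. London Math. Soc. 75, 1997.
8. Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS 2009.
9. L. Dinh, R. Pascanu, S. Bengio and Y. Bengio. Sharp minima can generalize for deep nets. ICML 2017.
10. S. Hochreiter and J. Schmidhuber. Flat minima. Neural Computation 9, 1997.
11. J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.
12. L. Huang, L. Pang, T. Wang and J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301.
13. M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. IEEE Globecom 1987.
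14. I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968.
15. I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. arXiv:2006.01005.
16. L. Sagun, L. Bottou and Y. LeCun. Eigenvalues of the Hessian in deep learning: singularity and beyond. arXiv:1611.07476.
17. H. Vardhan, H. Taheri and A. Mazumdar. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429.
18. K. Wen, Z. Li and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007.
19. J. P. Zimmermann, A. Balakin, M. Grillo and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

---

**A guide to the appendix.** Appendix A derives the formulas for the loss. Appendix B proves the lemmas about the sets $U_s$, and Appendix C proves Lemma 11. Theorem 2 and Corollary 3 are proved in Appendix D, and Theorem 4 in Appendix E.

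## A Derivatives of the loss

**Proof of Lemma 5.** For non-zero $w$ and $v$, the arc-cosine formula [8] states that

$$
\mathbb E\,\phi(\langle w,\xi\rangle)\phi(\langle v,\xi\rangle)=\frac{\langle w,v\rangle}4+\frac{\|w\|\|v\|}{2\pi}K(\langle\bar w,\bar v\rangle).\tag{9}
$$

Expanding the square in $\mathcal L_V$ gives (1).

Fix a unit vector $y$. Put $\psi(w)=\|w\|K(\rho)$, where $x=\bar w$ and $\rho=\langle x,y\rangle$. Off the line $\mathbb Ry$ this function is analytic. Since $K'=\arcsin$,

$$
\nabla\psi=K(\rho)\,x+\arcsin(\rho)\,P_xy,\qquad
\nabla^2\psi=\frac1{\|w\|}\left(\sqrt{1-\rho^2}\,P_x+\frac{(P_xy)(P_xy)^\top}{\sqrt{1-\rho^2}}\right).
$$

Near a non-zero point of that line, put $t=|\langle w,y\rangle|$ and $h=\|P_yw\|$. Then

$$
\psi(w)=\frac\pi2t+h-t\arctan\frac ht=\frac\pi2t+\frac{h^3}{3t^2}-\frac{h^5}{5t^4}+\cdots.\tag{10}
$$

So $\psi$ is a linear function plus $h^3$ times an analytic function. It is therefore $C^2$, with zero Hessian on the line, and the two derivative formulas remain valid there under our convention.

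Summing the gradients gives (2). The term $\frac12\mathbb E\,\phi(\langle w_p,\xi\rangle)^2=\|w_p\|^2/4$ contributes $\frac12I=\Gamma(W)^{pp}$ to the $p$-th diagonal block of the Hessian. The other terms contribute the $p$-th summand in (3). For $p\ne q$, differentiating under the expectation once in $w_p$ and once in $w_q$ gives $\Gamma(W)^{pq}$.

Finally,

$$
\langle\Delta,\Gamma(W)\Delta\rangle=\mathbb E\Big(\sum_p\mathbf 1_{\langle w_p,\xi\rangle>0}\langle\Delta_p,\xi\rangle\Big)^2.\tag{11}
$$

Suppose this vanishes. Then, on each chamber of the arrangement of hyperplanes $w_p^\perp$, the sum of $\Delta_p$ over the active neurons is zero. The hyperplanes are distinct, so for each $p$ there are two chambers whose active sets differ only in $p$. Hence $\Delta_p=0$. ∎

## B The sets $U_s$

**Proof of Lemma 6.** We first work over $\mathbb Q$. The four triples in $I_4$ have gap ratios $\frac12,\frac17,\frac35,\frac25$. An affine bijection preserves or inverts a gap ratio. So only the identity maps three points of $I_4$ into $I_4$.

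The gaps $(1,1,1,2)$ of $I_5$ are not symmetric, so only the identity preserves $I_5$. No affine bijection maps $I_4$ into $I_5$: its slope would be a non-zero integer, and the image would have diameter at least $8$.

An injective assignment $x_j\mapsto y_j$ extends to an affine bijection exactly when $(x_j-x_1)(y_2-y_1)=(y_j-y_1)(x_2-x_1)$ for all $j$. For points of $\{0,\dots,8\}$, both sides are at most $64$ in absolute value. Since $n>128$, the three statements above also hold over $\mathbb F_n$.

Consequently, different affine bijections give images of $I_4$ that share at most two points, and they give different images of $I_5$. No image of $I_5$ contains an image of $I_4$. Since $|G|=\binom n2$ and $G$ has index two, the lemma follows. ∎

**Proof of Lemma 7.** The subarrays of $z'-z$ belonging to different pairs $(\alpha,I)$ are independent. Each is uniform subject to having sum $t_\alpha-s_\alpha$.

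If $I\not\subset J$, this subarray vanishes on $I\cap J$ with probability $5^{-|I\cap J|}$. If $I\subset J$, the probability is $5^{-|I|}\cdot5\cdot\mathbf 1_{s_\alpha=t_\alpha}$. Since $\sum_{(\alpha,I)}|I\cap J|=N|J|$, we obtain (4).

For $|J|\le5$, the product in (4) has at most one factor, by Lemma 6. It therefore equals $1+\sum_{(\alpha,I):I\subset J}\chi_\alpha$, and summing over $J$ gives (5). For $|J|\ge6$, every $\alpha$ occurs in the product. ∎

**Proof of Lemma 8.** Let $\mathbb F$ be a field of order $2^j\ge|\Sigma|$, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. For $a\in\mathbb F$, let $\mathcal K_a$ be the orthonormal basis of $\mathbb R^{\mathbb F\times\mathbb F}$ formed by the functions

$$
(x,y)\mapsto2^{-j}(-1)^{\mathrm{Tr}(axy+ux+vy)},\qquad u,v\in\mathbb F.
$$

These bases are well known to be pairwise unbiased. Indeed, in an inner product between $\mathcal K_a$ and $\mathcal K_{a'}$ with $a\ne a'$, the sum over $y$ vanishes for all but one $x$, which leaves $\pm2^{-j}$.

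Choose an injection $\iota:\Sigma\to\mathbb F$, and put

$$
\mathcal B_\sigma=\bigotimes_{\tau\in\Sigma}\mathcal K_{\iota(\sigma+\tau)},\qquad b=4^{j|\Sigma|}.
$$

Two of these bases differ in every factor, so they are unbiased. Shifting the tensor factors by $\gamma$ permutes the coordinates of $\mathbb R^b$ and maps $\mathcal B_\sigma$ onto $\mathcal B_{\sigma+\gamma}$. ∎

**Proof of Lemma 9.** No two vectors of $\bigcup_\sigma\mathcal B_\sigma$ span the same line. So a vector of $U_s$ determines $z$, the $e_i$ and the $\epsilon_i$. Its negative has sign product $-1$, because $n$ is odd. Each $\epsilon_i$ takes both values equally often. This proves parts 1 and 2.

Sharings of different secrets satisfy $z_i=z_i'$ for at most five indices $i$. Each other index contributes $\pm b^{-1/2}/n$ to the inner product. This proves part 3.

For part 4, choose $\gamma\in Z_t$ and take $Q=\bigoplus_iQ_{\gamma_i}$. ∎

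**Proof of Lemma 10.** Write $x=n^{-1/2}(x_i)$, where $x_i\in\pm\mathcal B_{z_i}$ and $z\in Z_s$. Decompose $x^\perp=T_1\oplus T_2$, where

$$
T_1=\Big\{(a_ix_i):a_i\in\mathbb R,\ \sum_ia_i=0\Big\},\qquad T_2=\bigoplus_ix_i^\perp .
$$

We claim that

- $g(x)=0$ and $\int K\,dm=\Psi_0+\Psi_1$;
- $S(x)$ acts as a scalar on each of $T_1$ and $T_2$;
- $S(x)$ has trace $\Psi_0$, and its restriction to $T_1$ has trace $\Psi_2$.

Since $\dim T_1=n-1$ and $\dim T_2=d_0-n$, these claims imply the lemma. They are linear in $m$, so we may assume $m=\mathrm{Unif}(U_t)$.

*The law of the overlaps.* All integrands are even in $y$, so we may replace $U_t$ by $U_t\cup-U_t$. This removes the condition on the signs. Thus $y=n^{-1/2}(y_i)$ is obtained by drawing $z'$ uniformly from $Z_t$, and then drawing the $y_i$ independently and uniformly from $\pm\mathcal B_{z_i'}$.

Put $\zeta_i=\langle x_i,y_i\rangle$, so that $\langle x,y\rangle=\frac1n\sum_i\zeta_i=\rho$. Given $z'$, the $\zeta_i$ are independent, with laws $\nu+\mathbf 1_{z_i'=z_i}(\mu-\nu)$. Expanding the product and averaging over $z'$ shows that $\zeta$ has law

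$$
\sum_J\pi_J(s,t)\,(\mu-\nu)^{\otimes J}\otimes\nu^{\otimes J^c}.\tag{12}
$$

By (4), this law is invariant under permutation of the coordinates by $G$. Since $F$ is a symmetric function, $\mathbb EF(\zeta)=(\Psi_0,\Psi_1,\Psi_2)$.

The components of $P_xy$ in $T_1$ and $T_2$ are

$$
n^{-1/2}\big((\zeta_i-\rho)x_i\big)_i\qquad\text{and}\qquad n^{-1/2}\big(y_i-\zeta_ix_i\big)_i .
$$

The first has squared norm $\frac1n\sum_i\zeta_i^2-\rho^2$. This gives the claimed values of $\int K\,dm$ and of both traces.

*The space $T_2$.* Condition on $z'$ and $\zeta$. The vectors $y_i-\zeta_ix_i$ are then independent. We check that each has mean zero and covariance $\frac{1-\zeta_i^2}{b-1}P_{x_i}$.

- If $z_i'=z_i$ and $\zeta_i=\pm1$, the vector is zero.
- If $z_i'=z_i$ and $\zeta_i=0$, it is uniform on an orthonormal basis of $x_i^\perp$ together with its negatives.
- If $z_i'\ne z_i$, then $y_i$ is uniform on an orthonormal basis $e_1',\dots,e_b'$ with $\langle e_j',x_i\rangle=\zeta_i$ for all $j$. So $x_i=\zeta_i\sum_je_j'$. Since $\zeta_i^2=1/b$, we get $\mathbb Ey_i=\zeta_ix_i$. Also $\mathbb Ey_iy_i^\top=I/b$, so the covariance is $P_{x_i}/b$, as required.

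It follows that $g(x)$ has no component in $T_2$, and that $S(x)$ acts on each summand $x_i^\perp$ as the scalar

$$
\frac1{n(b-1)}\,\mathbb E\frac{1-\zeta_i^2}{\sqrt{1-\rho^2}} .
$$

This scalar does not depend on $i$, because $G$ is transitive.

*The space $T_1$.* The numbers $\mathbb E[(\zeta_i-\rho)\arcsin\rho]$ are equal by transitivity, and they sum to zero. Hence $g(x)=0$. The symmetric matrix with entries

$$
\mathbb E\frac{(\zeta_i-\rho)(\zeta_j-\rho)}{\sqrt{1-\rho^2}}
$$

has constant diagonal entries and constant off-diagonal entries, because $G$ is transitive on points and on unordered pairs. It is therefore scalar on vectors with zero sum. So $S(x)$ is scalar on $T_1$. ∎

## C Estimating the vectors $\Phi_r$

**Proof of Lemma 11.** For a smooth function $h$ of one variable, Taylor's formula gives

$$
b\int h\,d(\mu-\nu)=\frac{h(1)+h(-1)}2-h(0)-\frac12\int_{-1}^1(1-|t|)\,h''(t/\sqrt b)\,dt.\tag{13}
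$$

As $b\to\infty$, this tends to

$$
Dh=\frac{h(1)+h(-1)}2-h(0)-\frac{h''(0)}2 .
$$

At every point in the support of the measures defining $\Phi_r$, either $\zeta=\pm(1,\dots,1)$ or $|\rho|\le1-\frac1{2n}$. We may therefore replace $F$ by a smooth function, independent of $b$, that agrees with $F$ at those two points and on that region. Applying (13) in each of the first $r$ variables shows that $\varphi_r$ exists.

For $r\le5$ the limit only involves points with $|\rho|\le5/n$, where $F$ was not changed. So

$$
\varphi_r=\mathsf DF,\qquad\text{where}\quad \mathsf DF:=D_1\cdots D_r\,F(\zeta_1,\dots,\zeta_r,0,\dots,0).
$$

In particular $\varphi_0=F(0)=(1,0,0)$. The functional $\mathsf D$ sends a monomial to $1$ if all $r$ exponents are even and at least $4$, and to $0$ otherwise.

Write $(1-\rho^2)^{-1/2}=\sum_j\kappa_j\rho^{2j}$, where all $\kappa_j>0$. This function equals $K''$, so all even Taylor coefficients of $K=F_0+F_1$ are positive and the odd ones vanish. Hence $\mathsf D(F_0+F_1)>0$ for $r=4$.

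Now let $r\in\{4,5\}$. Put $A=\zeta_1+\dots+\zeta_r$ and $B=\zeta_1^2+\dots+\zeta_r^2$. Then

$$
F_1=\sum_{j\ge0}\frac{\kappa_j}{2j+1}\,\frac{A^{2j+2}}{n^{2j+2}},\qquad
F_2=\sum_{j\ge0}\kappa_j\,\frac{nBA^{2j}-A^{2j+2}}{n^{2j+2}} .
$$

The functional $\mathsf D$ kills the terms of degree less than $4r$. In degree $4r$ it extracts the coefficient of $\zeta_1^4\cdots\zeta_r^4$, so

$$
\mathsf DA^{4r}=\frac{(4r)!}{24^r},\qquad 
\mathsf D(BA^{4r-2})=\frac{r\,(4r-2)!}{2\cdot24^{r-1}}=\frac3{4r-1}\cdot\frac{(4r)!}{24^r}.
$$

In higher degrees, $\mathsf DA^{2j+2}$ and $\mathsf D(BA^{2j})$ lie between $0$ and $r^{2j+2}$, and $\kappa_j\le1$. The tails are therefore bounded by geometric series. With $C_r=\kappa_{2r-1}(4r)!/\big((4r-1)24^r\big)>0$, we obtain, as $n\to\infty$,

$$
\mathsf DF_1=C_rn^{-4r}\big(1+O(n^{-2})\big),\qquad 
\mathsf DF_2=C_rn^{-4r}\big(3n-(4r-1)+O(n^{-1})\big).
$$

It follows that

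$$
\det(\varphi_0,\varphi_4,\varphi_5)=C_4C_5\,n^{-36}\big(-4+O(n^{-1})\big),
$$

which is non-zero for large $n$. ∎

## D Completion of the proof of Theorem 2

Fix a prime $n\equiv3\pmod4$ with $n>\max\{128,6/\varepsilon\}$, large enough for Lemma 11. Let $b\to\infty$ through the values in Lemma 8. Implied constants depend only on $n$.

We have $k=16|Z_0|2^{n-1}b^n$, so $k^\varepsilon\ge b^6$. In particular $d_0=nb\le k^\varepsilon$ for large $b$. We first work in dimension $d_0$.

### D.1 Choice of the target

Given $|\beta|\le k^{1-\varepsilon}$, put $\lambda=2\pi\beta/d_0$ and consider the linear system

$$
u_0\mathbf a_0+u_1\mathbf a_1+u_2\mathbf a_2=\frac\lambda k\,(d_0-1,\ 1-d_0,\ n-1)-\mathbf e.\tag{14}
$$

The right side is $O(b^{-6})$, by Lemma 11 and the bound $|\beta|/k\le b^{-6}$. The matrix with columns $\mathbf a_0$, $b^4\mathbf a_1$, $b^5\mathbf a_2$ converges to the invertible matrix with columns $\varphi_0$, $\binom n2\eta^4\varphi_4$, $\binom n2\eta^5\varphi_5$. So for large $b$ the system has a unique solution. Uniformly in $\beta$, it satisfies

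$$
u_0=O(b^{-6}),\qquad u_1=O(b^{-2}),\qquad u_2=O(b^{-1}).
$$

By (7), $a$ and $a'$ tend to $\frac18$. Hence each number $-16c(t)$, $t\in Y$, tends to one of $\frac14,\frac54,\frac{25}4$, and lies in $[\frac15,7]$ for large $b$. Let $V_\beta$ be the target of Section 4 with these parameters.

Part 4 of the theorem follows. Regularity and part 3 follow from Lemma 9, since $X\cap Y=\emptyset$ and $5/n+b^{-1/2}\le\varepsilon$ for large $b$.

### D.2 The gradient and the Hessians

By Lemma 9, $\int y\,dm=0$. By (8), (14) and Lemma 10, every row $x$ of $W$ satisfies

$$
\int K(\langle x,y\rangle)\,dm(y)=0,\qquad g(x)=0,\qquad S(x)=\lambda P_x .
$$

So $W$ is critical, by (2). By (3),

$$
\nabla^2\mathcal L_{V_\beta}(W)=\Gamma(W)+\frac{\lambda d_0}{2\pi}\bigoplus_pP_{w_p}=H+\beta M,
$$

where $H=\Gamma(W)$ and $M=\bigoplus_pP_{w_p}$. By Lemma 5, $H$ is positive definite and equals $\nabla^2\mathcal L_W(W)$.

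Let $Q$ be the matrix of Lemma 9 for the translation by $-(1,0,1,0)$. Order the rows of $V_\beta$ so that $\bar v_p=Qw_p$. The Gaussian measure is invariant under $Q$, so $\Gamma(V_\beta)^{pq}=Q\,\Gamma(W)^{pq}Q^\top$. That is, $\nabla^2\mathcal L_{V_\beta}(V_\beta)=\Pi H\Pi^\top$. This proves part 1.

### D.3 The loss

Let $\Phi_r^+$ be the sum of the first two coordinates of $\Phi_r$. By (1) and Lemma 10,

$$
\mathcal L_{V_\beta}(W)=\frac{k^2}{4\pi}\sum_J\Phi^+_{|J|}\sum_{s,t}c(s)c(t)\,\pi_J(s,t).
$$

The sets with $|J|\ge5$ contribute $O(b^{-5})$ to the sum over $J$. By (5), the other sets contribute

$$
O(u_0^2)+5\binom n2\eta^4\,\Phi_4^+\sum_{\alpha=1}^2\ \sum_{j\in\mathbb Z_5}\Big(\sum_{t:\,t_\alpha=j}c(t)\Big)^2 .
$$

No element of $Y$ has first coordinate $1$, and four elements of $X$ do. So the square with $\alpha=1$ and $j=1$ equals $\frac1{16}$. By Lemma 11, $b^4\Phi_4^+$ has a positive limit. Hence there is a constant $c_n>0$ such that, for large $b$,

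$$
\mathcal L_{V_\beta}(W)\ge c_nk^2b^{-4}>k^2b^{-6}\ge k^{2-\varepsilon}.
$$

This proves part 2.

### D.4 Extension to the case $d>d_0$

Append zero columns to $W$ and $V_\beta$, and extend $Q$ by the identity. Norms, angles and the loss are unchanged, and $W$ is still critical by (2). Let $H=\Gamma(W)$, now computed in dimension $d$.

The matrix $S(w_p)$ is extended by zero. By (3), the $p$-th residual block is therefore $\beta M_p$, where $M_p$ acts as $0$ on $w_p$, as $1$ on $w_p^\perp\cap\mathbb R^{d_0}$, and as $1-1/d_0$ on the new coordinates. The theorem holds with $M=\bigoplus_pM_p$. ∎

**Proof of Corollary 3.** Take $d=k$ and $\beta=0$. No two rows of $W$ and $V_0$, taken together, span the same line. So by (9), the map $(W',V')\mapsto\mathcal L_{V'}(W')$ is analytic near $(W,V_0)$.

Since $H$ is positive definite, the implicit function theorem gives a non-degenerate local minimum $W'$ for every $V'$ near $V_0$. Its loss and its Hessian depend continuously on $V'$. So does $\nabla^2\mathcal L_{V'}(V')=\Gamma(V')$. Any invertible $V'$ close enough to $V_0$ has the required properties. ∎

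## E Proof of Theorem 4

At a critical point, differentiating $t\mapsto\mathcal L_V(tW)$ at $t=1$ gives $\mathbb E[f_W(f_W-f_V)]=0$. Hence

$$
2\mathcal L_V(W)=\mathbb Ef_V^2-\mathbb Ef_W^2 .\tag{15}
$$

**Part 1.** By the triangle inequality in $L^2$, we have $\mathbb Ef_V^2\le\frac12(\sum_q\|v_q\|)^2$. With (15), this bounds the loss.

By (11) and the Cauchy–Schwarz inequality, $\|\Gamma(W)\|\le k/2$. The total variation of $m$ is at most $2Ck$, and it bounds both $\|S(x)\|$ and $|\operatorname{tr}S(x)|$. So each residual block in (3) has norm at most $2C^2k/\pi$. The sum of the two bounds is at most $2C^2k$.

**Parts 2 and 3.** We use the failure of smoothness at global minima, which was noted in [1, 2]. Let $\ell_p$ be the norm of the row of $V$ that lies on the line $\mathbb Rw_p$, and let $\ell_p=0$ if there is no such row. Put

$$
\mathcal C_{V,W}(\Delta)=\frac1{6\pi}\sum_p\frac{\ell_p}{\|w_p\|^2}\,\|P_{\bar w_p}\Delta_p\|^3 .
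$$

Expand the loss by (9). Every term is analytic near $W$, except those that pair a student row with a target row on the same line. Applying (10) to these terms gives

$$
\mathcal L_V(W+\Delta)=\mathcal P(\Delta)-\mathcal C_{V,W}(\Delta)+O(\|\Delta\|^4),
$$

where $\mathcal P$ is a polynomial of degree at most three. The cubic part of $\mathcal P$ is odd, while $\mathcal C_{V,W}$ is even and positively homogeneous of degree three. So $\mathcal C_{V,W}$ is determined by the loss near $W$ modulo constants and $o(\|\Delta\|^3)$.

In part 2, it follows that $\mathcal C_{V,W}(\Delta)=\mathcal C_{V,V}(\Lambda\Delta)$. The zero set of the right side is a subspace of dimension $k$. The zero set of the left side has dimension $k+(d-1)\,\#\{p:\ell_p=0\}$. So every $\ell_p$ is positive.

In part 3, it follows that $\mathcal C_{V,W}=\mathcal C_{W,W}$, so $\ell_p=\|w_p\|$ for all $p$. After reordering the rows of $V$, we have $v_p=\pm w_p$. Since $\phi(z)-\phi(-z)=z$, the residual $f_W-f_V$ is a linear function $\langle h,\xi\rangle$. Then

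$$
0=\nabla_{w_1}\mathcal L_V(W)=\mathbb E\big[\langle h,\xi\rangle\,\mathbf 1_{\langle w_1,\xi\rangle>0}\,\xi\big]=h/2,
$$

so the loss is zero.

**Part 4.** If $\theta_{pq}$ is the angle between $w_p$ and $w_q$, then $\operatorname{tr}\Gamma(W)^{pq}=d(\pi-\theta_{pq})/(2\pi)$. At an orthonormal target, the diagonal blocks of the Hessian therefore have trace $d/2$, and the other blocks have trace $d/4$. By hypothesis, the same holds at $W$.

By (3), the rows of $W$ are then orthogonal, and $\operatorname{tr}S(\bar w_p)=0$ for every $p$. The latter condition gives

$$
\sum_{q\ne p}\|w_q\|=\sum_q\sqrt{1-\langle\bar w_p,v_q\rangle^2}\ \ge\ \sum_q\big(1-\langle\bar w_p,v_q\rangle^2\big)\ \ge\ k-1 .
$$

Summing over $p$ gives $\sum_q\|w_q\|\ge k$, and hence $\sum_q\|w_q\|^2\ge k$. By (9),

$$
\mathbb Ef_W^2=\frac1{2\pi}\Big(\sum_q\|w_q\|\Big)^2+\Big(\frac12-\frac1{2\pi}\Big)\sum_q\|w_q\|^2\ \ge\ \mathbb Ef_V^2 .
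$$

Now (15) shows that $\mathcal L_V(W)=0$. ∎
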